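\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Existence Proof for the\\ Markovian Traffic Equilibrium for Ride-Hailing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gao, Cheng, Yan and Jiang that a Markovian traffic equilibrium for ride-hailing exists. Adapting a device from mean field games, we apply Brouwer's theorem to one explicit map of vehicle masses and action values. The map is checked with one inequality and one conservation identity. The proof uses no contraction theorem, implicit function theorem, recurrence analysis or matrix inversion. It requires a finite network with a link out of every node, continuous positive travel times, continuous costs and matching probabilities, a positive discount rate, and reward shocks that have densities and finite expected maxima. The original model satisfies all of these conditions. The same map, rescaled, gives existence when driver participation depends continuously on the value of driving.
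\end{abstract}

\section{Introduction}

Ride-hailing vehicles slow one another down on the road, and they compete for the same passengers when empty. Drivers anticipate both effects when they choose routes and decide which orders to take. A planner who evaluates a toll or a fleet cap therefore needs a steady state in which these decisions agree with the traffic they produce, and needs to know that such a state exists.

\citet{Gao2026} model this steady state as a Markovian traffic equilibrium for ride-hailing (MTER). Their main theorem is that an MTER exists. Their proof starts from a distribution of vehicles, solves the drivers' Bellman equations, solves the resulting flow equations, and applies Brouwer's theorem to the composite map. Most of the work goes into showing that the two inner systems have unique solutions that vary continuously. For the first system they prove a contraction property and apply a parametric contraction theorem (their Proposition~1 and Appendix~A.1). For the second they classify the states of a continuous-time Markov chain (their Lemma~1 and Appendix~A.2) and invert a reduced balance matrix.

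Neither inner system has to be solved. We treat the action values as unknowns alongside the masses. Our map updates the values once and moves the masses by a short time step times inflow minus outflow. Discounting keeps the values in a box, and conservation of vehicles keeps the masses in a simplex. A fixed point of this map satisfies both systems.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} states the model and proves existence under Assumption~\ref{a:main}, which follows from the original hypotheses. Section~\ref{sec:ext} treats endogenous participation, and Section~\ref{sec:conc} closes the paper.

\section{Literature Review}
\label{sec:lit}

We first recall where the model comes from, and then the arguments on which our proof draws.

\paragraph{Markovian equilibrium for traffic and ride-hailing.}
Traffic assignment by successive random-utility link choices is developed by \citet{Akamatsu1996} and \citet{Baillon2008}. \citet{Gao2026} add order acceptance and flow-dependent matching for a circulating fleet. Theirs is the only earlier existence proof for MTER that we know. Two recent papers treat related models. \citet{Li2026} obtain an equilibrium of a driver-repositioning game from continuity of the Bellman solution and Kakutani's theorem. \citet{Liu2026} use Kakutani's theorem for finite-horizon Markov population games.

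\paragraph{Stationary equilibrium in mean field games.}
Existence results for stationary equilibria of anonymous dynamic games go back to \citet{Jovanovic1988}. For finite discounted models, \citet{Neumann2020} and \citet{Elokda2024} apply Kakutani's theorem to correspondences built from best responses, without requiring a unique invariant distribution. The closest argument to ours is that of \citet[Theorem~3 in the arXiv version]{Gomes2010}. They apply Brouwer's theorem to the pair formed by one value update and one population update, and we take this device from them. Their theorem concerns an average-cost game with unit time steps in which agents choose their transition probabilities directly, so it does not cover MTER as stated. To handle unequal travel times we use a common time step no longer than any of them. This is the classical uniformization of \citet{Jensen1953}, used for semi-Markov decision problems by \citet{Schweitzer1971}.

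\paragraph{Contribution to the literature.}
We show that these two known ideas replace both Proposition~1 and Lemma~1 of \citet{Gao2026} in the proof of existence. What remains is Brouwer's theorem and the standard properties of an expected maximum, both of which the original proof also uses. We prove the latter in Appendix~\ref{app}. In contrast to the Kakutani arguments above, ours involves no set-valued map and never evaluates the long-run return of a policy. It also does without monotone travel times, Lipschitz costs, full support of the shocks and strong connectivity of the network.

\section{Model Formulation}
\label{sec:model}

We use the model and notation of \citet{Gao2026}. Vehicles of total mass $M>0$ move on a finite, nonempty directed network $(\N,\A)$. The sets of links leaving and entering node $i$ are $\A_i^+$ and $\A_i^-$. Link $a$ carries an empty mass $x_a\ge0$ and a hired mass $y_a^d\ge0$ for each destination $d\in\N$, with
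\begin{equation}
\sum_{a\in\A}u_a=M,\qquad\text{where } u_a:=x_a+\sum_{d\in\N}y_a^d .
\label{eq:mass}
\end{equation}
The masses determine travel times, empty and hired flows, and matching probabilities by
\begin{equation}
t_a=t_a(u_a),\qquad f_a=\frac{x_a}{t_a},\qquad h_a^d=\frac{y_a^d}{t_a},\qquad m_a=m_a(f_a).
\label{eq:link}
\end{equation}
The model requires $y_a^d=h_a^d=0$ for $a\in\A_d^+$, since a trip ends at its destination. We fix these coordinates at zero throughout. The remaining coordinates form the mass vector $\mu=(\mathbf x,\mathbf y)$ and the flow vector $\varphi=(\mathbf f,\mathbf h)$.

\paragraph{Semi-Markov vehicle decisions.}
An empty vehicle on link $a=(i,j)$ receives an order with probability $m_a$. The order has destination $d$ with probability $n_j^d$, where $\sum_d n_j^d=1$, and pays the fare $\chi_j^d\in\mathbb R$ if accepted. Each decision, whether among outgoing links or between accepting and rejecting, is perturbed by a random shock vector $\epsilon$. If the actions have deterministic values $\eta=(\eta_\alpha)$, the decision is worth the social surplus
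\[
G(\eta):=\mathbb E\Bigl[\max_\alpha\,(\eta_\alpha+\epsilon_\alpha)\Bigr].
\]
The law of $\epsilon$ may depend on the node, service status and destination. Thus $G$ stands for one of finitely many functions, identified by its arguments.

Let $z_a$ be the value of taking link $a$ when empty. For $a\notin\A_d^+$, let $w_a^d$ be its value when hired with destination $d$. Write $v=(\mathbf z,\mathbf w)$ and define the node values
\begin{equation}
\sigma_j:=G\bigl((z_a)_{a\in\A_j^+}\bigr),\qquad
\tau_j^d:=G\bigl((w_a^d)_{a\in\A_j^+}\bigr)\quad(j\ne d),\qquad
\tau_d^d:=\sigma_d .
\label{eq:node}
\end{equation}
With discount rate $\beta$ and link costs $c_a^E$ and $c_a^H$, the expected Bellman equations for $a=(i,j)$ are
\begin{align}
z_a&=-c_a^E(t_a)+e^{-\beta t_a}\Bigl[(1-m_a)\sigma_j+\sum_{d\in\N}m_an_j^d\,G(\chi_j^d+\tau_j^d,\sigma_j)\Bigr],
\label{eq:z}\\
w_a^d&=-c_a^H(t_a)+e^{-\beta t_a}\tau_j^d,\qquad d\ne i.
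\label{eq:w}
\end{align}

\paragraph{Action choice probabilities.}
For $a\in\A_i^+$ and $d\ne i$, the link-choice and acceptance probabilities are
\begin{equation}
p_a=\frac{\partial\sigma_i}{\partial z_a},\qquad
q_a^d=\frac{\partial\tau_i^d}{\partial w_a^d},\qquad
\xi_i^d=(\partial_1G)(\chi_i^d+\tau_i^d,\sigma_i),
\label{eq:choice}
\end{equation}
where $\partial_1$ is the derivative in the first argument. The original model leaves $\xi_i^i$ undefined. We put $\xi_i^i:=0$, so that an order from $i$ to $i$ leaves the vehicle empty. This convention has no effect when $n_i^i=0$.

\paragraph{Flow conservation.}
For $i\in\N$, $a\in\A_i^+$ and $d\neq i$, the flows must satisfy
\begin{align}
f_a&=p_a\sum_{b\in\A_i^-}\Bigl[f_b(1-m_b)+\sum_{k\in\N}f_bm_bn_i^k(1-\xi_i^k)+h_b^i\Bigr],
\label{eq:f}\\
h_a^d&=q_a^d\sum_{b\in\A_i^-}\bigl[f_bm_bn_i^d\xi_i^d+h_b^d\bigr].
\label{eq:h}
\end{align}

\begin{assumption}
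\label{a:main}
The discount rate $\beta$ is positive, and the following hold.
\begin{itemize}
\item[(i)] Every node has an outgoing link.
\item[(ii)] Each $t_a:[0,M]\to(0,\infty)$ is continuous. We write $\hat t>0$ and $\check t$ for the smallest and largest values taken by these functions.
\item[(iii)] The functions $m_a:[0,\infty)\to[0,1]$ and $c_a^E,c_a^H:[\hat t,\check t]\to\mathbb R$ are continuous.
\item[(iv)] Each shock vector has a density, and each $G$ is finite everywhere.
\end{itemize}
\end{assumption}

Condition (i) is implicit in \citet{Gao2026}, since \eqref{eq:node} is otherwise undefined. The other conditions follow directly from their stated hypotheses.

\subsection{Equilibrium Analysis}

The following is Definition~1 of \citet{Gao2026}.

\begin{definition}[MTER]
\label{def:mter}
A vector $\mu\ge0$ satisfying \eqref{eq:mass} is an MTER if there are action values $v$ such that the Bellman equations \eqref{eq:z}--\eqref{eq:w} and the flow equations \eqref{eq:f}--\eqref{eq:h} hold, with all other quantities given by \eqref{eq:link}, \eqref{eq:node} and \eqref{eq:choice}.
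\end{definition}

We need the following standard facts from discrete choice theory \citep[see][]{McFadden1981}. Appendix~\ref{app} gives the short proof.

\begin{proposition}[Social Surplus]
\label{prop:G}
Under Assumption~\ref{a:main}(iv), $|G(\eta)-G(\eta')|\le\|\eta-\eta'\|_\infty$ for all $\eta,\eta'$. The partial derivatives of $G$ exist, are continuous and nonnegative, and sum to one.
\end{proposition}

We also use Brouwer's theorem: a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{a:main}, an MTER exists.
\end{theorem}

\begin{proof}
Take any $\mu\ge0$ of total mass at most $M$ and any $v$, not necessarily a solution of the Bellman equations. Evaluate the explicit formulas \eqref{eq:link}, \eqref{eq:node} and \eqref{eq:choice}. Let $T=T(\mu,v)$ be the vector of right-hand sides of \eqref{eq:z}--\eqref{eq:w}. Write the right-hand sides of \eqref{eq:f}--\eqref{eq:h} as $P\varphi$, where $P=P(\mu,v)$ is the matrix of the coefficients of the flows. By Assumption~\ref{a:main} and Proposition~\ref{prop:G}, the entries of $P$ are nonnegative, and $\varphi$, $P$ and $T$ are continuous in $(\mu,v)$.

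Let $K$ bound the absolute values of all link costs, all fares and all the numbers $G(0)$. Put $\delta:=e^{-\beta\hat t}<1$ and $R:=4K/(1-\delta)$. Let $\X$ be the simplex of vectors $\mu\ge0$ of total mass $M$, and let $\V:=\{v:\|v\|_\infty\le R\}$. We claim that the continuous map
\begin{equation}
F(\mu,v):=\bigl(\mu+\hat t\,(P\varphi-\varphi),\;T\bigr)
\label{eq:F}
\end{equation}
sends $\X\times\V$ into itself.

\smallskip
\emph{The values stay in $\V$.}
Proposition~\ref{prop:G} gives $|G(\eta)|\le\|\eta\|_\infty+K$. Hence $|\sigma_j|$ and $|\tau_j^d|$ are at most $R+K$, and $|G(\chi_j^d+\tau_j^d,\sigma_j)|\le R+3K$. The bracket in \eqref{eq:z} is a convex combination of such terms, so
\[
\|T\|_\infty\le K+\delta(R+3K)\le 4K+\delta R=R.
\]

\emph{The masses stay in $\X$.}
Each flow is a mass divided by a travel time of at least $\hat t$. Thus $\mu-\hat t\varphi\ge0$, and since $P\varphi\ge0$, the new masses are nonnegative. Now fix a node $i$ and add the right-hand sides of \eqref{eq:f} over $a\in\A_i^+$ and those of \eqref{eq:h} over $a\in\A_i^+$ and $d\ne i$. Since $\sum_ap_a=\sum_aq_a^d=\sum_kn_i^k=1$, the terms containing $\xi$ cancel, and then so do those containing $m$. What remains is
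\[
\sum_{b\in\A_i^-}\Bigl(f_b+\sum_{d\in\N}h_b^d\Bigr).
\]
Every link enters exactly one node, so summing over $i$ shows that $P\varphi$ and $\varphi$ have the same coordinate sum. The new masses therefore sum to $M$.

\smallskip
By Brouwer's theorem, $F$ has a fixed point $(\mu,v)\in\X\times\V$. At this point $v=T$ and $\varphi=P\varphi$, which are \eqref{eq:z}--\eqref{eq:w} and \eqref{eq:f}--\eqref{eq:h}. Hence $\mu$ is an MTER.
\end{proof}

\paragraph{Relation to the original fixed-point map.}
The action values found above are the ones that \citet{Gao2026} associate with $\mu$. Indeed, Proposition~\ref{prop:G} gives $\|T(\mu,v)-T(\mu,v')\|_\infty\le\delta\|v-v'\|_\infty$, so two solutions of the Bellman equations at the same $\mu$ coincide. Their map also needs the flow equations, with times and probabilities held fixed, to have a unique solution of total mass $M$. This depends on connectivity: on two disjoint cycles, every division of $M$ between the cycles gives a solution. The proof of Theorem~\ref{thm:main} uses neither uniqueness statement.

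\section{Extension: Endogenous Driver Pool Size}
\label{sec:ext}

\citet{Gao2026} also prove existence when drivers may decline to work. Node $i$ has $M_i\ge0$ potential drivers, and a fraction $\mathbb P_i(\sigma_i)$ of them participate. In this section $M:=\sum_iM_i>0$ is the size of the potential pool.

\begin{definition}[MTER with Driver Participation]
An MTER with driver participation is defined as in Definition~\ref{def:mter}, with the total mass condition \eqref{eq:mass} replaced by $\sum_au_a=\sum_iM_i\mathbb P_i(\sigma_i)$.
\end{definition}

\begin{theorem}
If Assumption~\ref{a:main} holds and each $\mathbb P_i:\mathbb R\to[0,1]$ is continuous, then an MTER with driver participation exists.
\end{theorem}

\begin{proof}
The participation rate $\rho=\rho(v):=M^{-1}\sum_iM_i\mathbb P_i(\sigma_i)$ is continuous in $v$ and lies in $[0,1]$. For $(\mu,v)\in\X\times\V$, compute the travel times and matching probabilities from the masses $\rho\mu$. Define $F$ by \eqref{eq:F}, where now $T=T(\rho\mu,v)$, $P=P(\rho\mu,v)$, and $\varphi$ is obtained by dividing each coordinate of $\mu$ by the travel time just computed for its link.

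This map is continuous. The two checks in the proof of Theorem~\ref{thm:main} hold for any $t_a\in[\hat t,\check t]$ and $m_a\in[0,1]$, so $F$ sends $\X\times\V$ into itself and has a fixed point. There $v=T$ and $\rho\varphi=P(\rho\varphi)$. The vector $\rho\mu$ has flows $\rho\varphi$ and total mass $\rho M=\sum_iM_i\mathbb P_i(\sigma_i)$, so it is the required equilibrium.
\end{proof}

\section{Conclusions and Future Directions}
\label{sec:conc}

Under Assumption~\ref{a:main}, the existence of an MTER follows from continuity, discounting and conservation of vehicles through one application of Brouwer's theorem. The argument concerns existence only. It does not show that iterating \eqref{eq:F} converges, and finding conditions under which a damped iteration does so is a natural next question.

The proof uses the matching rule only through its continuity and the bounds $0\le m_a\le1$. It therefore applies unchanged when each $m_a$ is a continuous $[0,1]$-valued function of all the link flows. This may be useful for models in which vehicles on neighboring links compete for an order.

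\begin{thebibliography}{99}

\bibitem[Akamatsu(1996)]{Akamatsu1996}
Akamatsu T (1996) Cyclic flows, Markov process and stochastic traffic assignment. \emph{Transportation Research Part B} 30(5):369--386.

\bibitem[Baillon and Cominetti(2008)]{Baillon2008}
Baillon JB, Cominetti R (2008) Markovian traffic equilibrium. \emph{Mathematical Programming} 111:33--56.

\bibitem[Elokda et~al.(2024)]{Elokda2024}
Elokda E, Bolognani S, Censi A, D\"orfler F, Frazzoli E (2024) Dynamic population games: A tractable intersection of mean-field games and population games. \emph{IEEE Control Systems Letters} 8. arXiv:2104.14662.

\bibitem[Gao et~al.(2026)]{Gao2026}
Gao S, Cheng H, Yan C, Jiang G (2026) A Markovian traffic equilibrium model for ride-hailing. arXiv:2604.21359.

\bibitem[Gomes et~al.(2010)]{Gomes2010}
Gomes DA, Mohr J, Souza RR (2010) Discrete time, finite state space mean field games. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 93(3):308--328. Preprint version: Discrete mean field games, arXiv:0903.1620.

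\bibitem[Jensen(1953)]{Jensen1953}
Jensen A (1953) Markoff chains as an aid in the study of Markoff processes. \emph{Skandinavisk Aktuarietidskrift} 36:87--91.

\bibitem[Jovanovic and Rosenthal(1988)]{Jovanovic1988}
Jovanovic B, Rosenthal RW (1988) Anonymous sequential games. \emph{Journal of Mathematical Economics} 17(1):77--87.

\bibitem[Li et~al.(2026)]{Li2026}
Li Y, Wang M, Courcoubetis C (2026) Myopic best-response dynamics in ride-hailing mean-field games: Convergence, multiplicity, and uniqueness. arXiv:2612.10945.

\bibitem[Liu et~al.(2026)]{Liu2026}
Liu X, Zhang K, Yao R (2026) Markov population potential game: An alternative framework for Markovian traffic assignment. arXiv:2611.15482.

\bibitem[McFadden(1981)]{McFadden1981}
McFadden D (1981) Econometric models of probabilistic choice. Manski CF, McFadden D, eds., \emph{Structural Analysis of Discrete Data with Econometric Applications}, 198--272 (MIT Press).

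\bibitem[Neumann(2020)]{Neumann2020}
Neumann BA (2020) Stationary equilibria of mean field games with finite state and action space. \emph{Dynamic Games and Applications} 10:845--871. arXiv:1901.08803.

\bibitem[Schweitzer(1971)]{Schweitzer1971}
Schweitzer PJ (1971) Iterative solution of the functional equations of undiscounted Markov renewal programming. \emph{Journal of Mathematical Analysis and Applications} 34(3):495--501.

\end{thebibliography}

\appendix
\section{Additional Proof for Section~\ref{sec:model}}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
For each $\epsilon$, the function $\eta\mapsto\max_\alpha(\eta_\alpha+\epsilon_\alpha)$ is $1$-Lipschitz in the supremum norm. Taking expectations gives the inequality.

Fix $\eta$, and let $I_\alpha(\eta)$ be the indicator that $\alpha$ is the unique maximizer. Ties occur only when $\epsilon$ lies in a finite union of hyperplanes, which has probability zero because $\epsilon$ has a density. Almost surely, then, there is a unique maximizer at $\eta$, and it remains the unique maximizer on a neighborhood of $\eta$ that depends on $\epsilon$. The difference quotients of the maximum in coordinate $\alpha$ thus converge almost surely to $I_\alpha(\eta)$, and they are bounded by one. Bounded convergence gives
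\[
\frac{\partial G}{\partial\eta_\alpha}(\eta)=\mathbb E\,I_\alpha(\eta).
\]
These numbers are nonnegative and sum to one. If $\eta^{(k)}\to\eta$, then $I_\alpha(\eta^{(k)})\to I_\alpha(\eta)$ almost surely, so bounded convergence also gives their continuity.
\end{proof}

\end{document}
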